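# A Single Pressure Reading Can Replace the Pitot–Barometer Pair at Bounded Airspeed under Horizontal Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tchonkeu, Berkane and Hamel estimate air velocity, attitude and altitude, with local convergence, from an IMU, a magnetometer, a Pitot tube and a barometer. This paper determines how far the pressure sensing can be reduced. We keep their model (constant horizontal wind, bounded airspeed and specific acceleration) and take the IMU to be exact. The two pressure channels are replaced by one reading $y=h+\varphi(V)$, such as raw total pressure, with a known $C^3$ characteristic $\varphi$. There are three results.

(i) The linearized system is uniformly observable if and only if the horizontal part of $R\nabla\varphi(V)$ is persistently exciting after its mean is removed. A Riccati observer then converges locally and exponentially.

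(ii) Given bounds on the flight and its excitation, the observer converges globally at any prescribed rate when $\varphi$ is an affine function plus a multiple of $|V|^2$. For every other $\varphi$, two excited flights give identical data, so no estimator converges on all excited flights.

(iii) On excited periodic flights, in the limit of small noise and long windows, we compute the local minimax air-velocity error with and without a separate barometer. The two errors coincide in steady turns.

*Keywords:* Air velocity; Total pressure; Uniform observability; Riccati observers; Lower bounds.

## 1. Introduction

A conventional air-data system senses two pressures. Static pressure gives altitude, and the difference between total and static pressure gives airspeed. Both readings are corrupted when the static port is blocked. Total pressure remains available, but it mixes altitude and speed in one number. We ask whether inertial measurements can separate them.

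Several estimators fuse pressure and inertial data. Sun et al. (2019) use a Pitot tube with GNSS, and Karlgaard et al. (2017) use several pressure ports with a given navigation solution. Without GNSS, de Oliveira et al. (2024) estimate tilt and air velocity locally from a Pitot airspeed. Tchonkeu et al. (2026a) obtain almost-global convergence under three-dimensional excitation of the probe directions, which a zero-sideslip assumption can help to satisfy. Both designs need the pressure difference, and neither estimates altitude. Tchonkeu et al. (2026b) use static pressure to estimate attitude and vertical motion, but not horizontal velocity.

Our starting point is Tchonkeu, Berkane and Hamel (2025), cited below as [TBH]. They estimate the full state from both pressure channels and give two sufficient excitation conditions for local exponential convergence. Within their kinematic model, and with an exact IMU, we replace the two channels by one calibrated reading. One is the minimum, since the IMU and magnetometer are blind to constant offsets in altitude and velocity. We then establish the following.

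- Lemma 1 gives the exact excitation condition for the single reading. For a direction-insensitive total-pressure probe and uniformly continuous acceleration, it is just one of the two conditions of [TBH] (Proposition 2).
- Theorems 3 and 5 determine exactly which $C^3$ sensor characteristics allow global convergence on bounded, excited flights.
- Theorem 6 gives the exact asymptotic cost of removing the barometer on excited periodic flights.

We know of no earlier result that recovers this full state with a single pressure reading in place of the pair.

Several tools are borrowed. Treating a quadratic output as a state is familiar from single-range navigation (Batista et al., 2011). Linearizing about an auxiliary estimate is the idea of the exogenous Kalman filter (Johansen and Fossen, 2017). Our auxiliary estimate low-pass filters the accelerometer in a gyro-stabilized frame, as in Laidig and Seel (2023). The Riccati equation with forgetting (Besançon, 2007) and the linear minimax argument (Micchelli and Rivlin, 1977) are classical. The closest observability criteria are Hamel and Samson (2017, Lemma 2.7) and Berkane (2026, Theorem 11). They concern constant state matrices, whereas ours contains a time-varying coupling.

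Sections 2 and 3 fix the notation and the model. Section 4 constructs the observer, and Section 5 analyzes it. Section 6 proves the lower bounds, Section 7 gives closed-form examples, and Section 8 concludes.

## 2. Preliminary Material

Let $e_i$ denote the canonical basis vectors, and let $J=[e_1\ e_2]\in\mathbb R^{3\times2}$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $x^\times$ for the matrix of the cross product with $x$.

For a signal $f$ on an interval $I$, let $\langle f\rangle_I$ be its mean, and put

$$\|f\|_I^2=\langle |f|^2\rangle_I,\qquad \operatorname{Cov}_I(f)=\langle ff^\top\rangle_I-\langle f\rangle_I\langle f\rangle_I^\top .$$

Then

$$\zeta^\top\operatorname{Cov}_I(f)\,\zeta=\min_{c\in\mathbb R}\|c+\zeta^\top f\|_I^2. \tag{1}$$

The signal is *persistently exciting* (PE) if there are $\delta,\mu>0$ with $\langle ff^\top\rangle_{[t,t+\delta]}\ge\mu I$ for all $t\ge0$. A pair $(A(t),C(t))$ is *uniformly observable* (UO) if there are $\delta,\mu>0$ such that every solution of $\dot x=Ax$ satisfies $\|Cx\|^2_{[t,t+\delta]}\ge\mu|x(t)|^2$ for all $t\ge0$.

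## 3. Problem Description

Let $R\in\mathrm{SO}(3)$ be the attitude, $z=R^\top e_3$ the tilt, $V$ the body-frame air velocity, and $v=RV$. As in [TBH], $e_3$ points down, $h$ is the position along $e_3$, and the wind is constant and horizontal. A *flight* is a solution on $[0,\infty)$ of

$$\dot R=R\omega^\times,\qquad \dot V=-\omega^\times V+gz+a,\qquad \dot h=z^\top V, \tag{2}$$

with continuous, exactly measured $\omega$ and $a$. In particular, $\dot z=-\omega^\times z$ and $\dot v=Ra+ge_3$. The magnetometer gives $m_{\mathcal B}=R^\top m_{\mathcal I}$, where $m_{\mathcal I}$ is known and $m_{\mathcal I}\times e_3\neq0$.

In air of constant known density, the pressure at a port is a hydrostatic term plus a flow-dependent term. Expressed as a height, the reading is

$$y=h+\varphi(V)+n, \tag{3}$$

where $\varphi\in C^3(\mathbb R^3)$ is known and $n$ is continuous noise. The sensitivity of the reading to inertial velocity is

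$$\beta=R\,\nabla\varphi(V).$$

The main cases are listed below, where $b$ is the probe axis and $\tau\neq0$ is a constant. See Gracey (1980) for the underlying instruments.

| Reading | $\varphi(V)$ | $\beta$ |
|---|---|---|
| Direction-insensitive port with pressure coefficient $\kappa$ | $\kappa V^\top V/2g$ | $\kappa v/g$ |
| Weighted sum $h+\tau b^\top V$ of the two outputs of [TBH] | $\tau b^\top V$ | $\tau Rb$ |
| Total pressure of an axial probe | $(b^\top V)^2/2g$ | $(b^\top V)Rb/g$ |

The first row covers total pressure ($\kappa=1$), a glider's total-energy probe ($\kappa=-1$), and a barometer with a known position error (small $\kappa\ne0$).

We call $\varphi$ *spherical* if

$$\varphi(V)=c_0+c^\top V+\frac{\kappa}{2g}|V|^2 \tag{4}$$

for some $c_0,\kappa\in\mathbb R$ and $c\in\mathbb R^3$. The first two rows are spherical and the third is not.

Our excitation condition is that, for some $\delta,\mu>0$,

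$$\operatorname{Cov}_{[t,t+\delta]}(J^\top\beta)\ge\mu I_2\qquad\text{for all }t\ge0. \tag{E}$$

A *class* $\mathcal F=\mathcal F(\bar V,\bar a,\delta,\mu)$, with positive parameters, consists of all flights satisfying $|V|\le\bar V$, $|a|\le\bar a$ and (E). The goal is an observer that converges on every flight of a given class.

## 4. Proposed Observer Design

Write $\varphi(V)=\kappa|V|^2/2g+\psi(V)$. If $\varphi$ is spherical, take $\kappa$ from (4), so that $\psi$ is affine. Otherwise take $\kappa=0$. With $\eta=h+\kappa|V|^2/2g$, equations (2) and (3) give

$$\dot\eta=(1+\kappa)\,z^\top V+\frac\kappa g\,a^\top V,\qquad y=\eta+\psi(V)+n. \tag{5}$$

We estimate $x=(z,V,\eta)\in\mathbb R^7$ by $\hat x=(\hat z,\hat V,\hat\eta)$. For spherical $\varphi$, the only nonlinearity left is $z^\top V$.

We linearize this product about two auxiliary signals. The first, $V_s$, is the projection of $\hat V$ onto the closed ball of radius $\bar V$. The second is a coarse tilt estimate $z_c$, generated with a gain $k>0$ by

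$$\dot V_c=-\omega^\times V_c+gz_c+a-2kV_c,\qquad \dot z_c=-\omega^\times z_c-\frac{k^2}{g}V_c. \tag{6}$$

Here $V_c(0)=0$, and $z_c(0)$ is the projection of $\hat z(0)$ onto the closed unit ball. Define

$$A=\begin{bmatrix}-\omega^\times&0&0\\ gI_3&-\omega^\times&0\\ (1+\kappa)V_s^\top&(1+\kappa)z_c^\top+\frac\kappa g a^\top&0\end{bmatrix},\qquad u=\begin{bmatrix}0\\ a\\ -(1+\kappa)z_c^\top V_s\end{bmatrix},$$

$$C=\begin{bmatrix}0&\nabla\psi(V_s)^\top&1\end{bmatrix},\qquad \hat y=\hat\eta+\psi(V_s)+\nabla\psi(V_s)^\top(\hat V-V_s).$$

For a desired rate $\gamma>0$, the observer is

$$\dot{\hat x}=A\hat x+u+PC^\top(y-\hat y), \tag{7}$$

$$\dot P=AP+PA^\top-PC^\top CP+4\gamma P,\qquad P(0)=I_7. \tag{8}$$

By (2) and (5), the error $\tilde x=x-\hat x$ satisfies the exact equation

$$\dot{\tilde x}=(A-PC^\top C)\tilde x+\rho_1e_7-PC^\top(\rho_2+n), \tag{9}$$

where

$$\rho_1=(1+\kappa)(z-z_c)^\top(V-V_s),\qquad \rho_2=\psi(V)-\psi(V_s)-\nabla\psi(V_s)^\top(V-V_s).$$

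Since $|V|\le\bar V$, we have $|V-V_s|\le|\tilde x|$.

The altitude estimate is $\hat h=\hat\eta-\kappa|V_s|^2/2g$. For the attitude, note that

$$R^\top=[\,z\ \ m_{\mathcal B}\ \ z\times m_{\mathcal B}\,]\,[\,e_3\ \ m_{\mathcal I}\ \ e_3\times m_{\mathcal I}\,]^{-1}.$$

Replace $z$ by $\hat z$, and let $\hat R^\top$ be a nearest rotation in the Frobenius norm. This last step at most doubles the error. Thus, with an exact magnetometer, $|h-\hat h|$ and $|R-\hat R|$ are bounded by fixed multiples of $|\tilde x|$. The observer uses the magnetometer nowhere else. The estimate $\hat R$ may jump during the transient, so the topology of $\mathrm{SO}(3)$ does not prevent global convergence.

## 5. Observability and Stability Analysis

Linearize the equations for $(z,V,h)\in\mathbb R^7$ and the output (3) along a flight. For a perturbation $(\tilde z,\tilde V,\tilde h)$, set $d=R\tilde z$, $w=R\tilde V$ and $q=\tilde h$. This orthogonal change of variables gives

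$$\dot d=0,\qquad \dot w=gd,\qquad \dot q=e_3^\top w+f^\top d,\qquad \tilde y=q+\beta^\top w, \tag{10}$$

with $f=v$. We allow a general $f$ because the observer analysis needs it.

**Lemma 1.** *Let $\beta$ and $f$ be continuous, with $|\beta|,|f|\le B$. System (10) is UO if and only if (E) holds. Under (E), there are $T,K>0$, depending only on $B,\delta,\mu,g$, such that every solution satisfies*

$$\max_I\,(|d|+|w|+|q|)\le K\|\tilde y\|_I \tag{11}$$

*on every interval $I\subset[0,\infty)$ of length $T$.*

**Proof.** See Appendix A. ∎

The necessity argument uses only perturbations with $d=0$. Hence (E) is needed for uniform observability even when the attitude is known exactly. The mean is removed in (E) because a constant change in the flow term looks like a change in altitude.

For one probe, Lemma 1 of [TBH] requires both $b^\top RJ$ and $e_3^\top(Ra)^\times J$ to be PE. We call these the *Pitot condition* and the *acceleration condition*. In the following cases, one of them suffices for the single reading.

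**Proposition 2.** *Consider a flight with bounded $V$, $a$ and $\omega$.*

*(a) If $\varphi=\kappa|V|^2/2g$ with $\kappa\ne0$, and $Ra$ is uniformly continuous, then (E) is equivalent to the acceleration condition.*

*(b) If $\varphi=\tau e_1^\top V$ with $\tau\ne0$, and the rotation is a pure yaw $R=\exp(\chi(t) e_3^\times)$, then (E) is equivalent to the Pitot condition for $b=e_1$.*

**Proof.** We use one elementary fact. An $L$-Lipschitz function with oscillation at least $\Delta$ on a window of length $\delta$ stays at distance at least $\Delta/4$ from any given constant on some subinterval of length $\min(\delta,\Delta/4L)$. Its variance is therefore bounded below in terms of $L,\Delta,\delta$.

(a) We have $e_3^\top(Ra)^\times J=(-\dot v_2,\dot v_1)$, so the acceleration condition says that $J^\top\dot v$ is PE. This follows from (E) by the Poincaré inequality.

Conversely, let $J^\top\dot v$ be PE with level $\mu_2$, and let $\zeta\in\mathbb R^2$ be a unit vector. Every window contains a time at which $|\zeta^\top J^\top\dot v|\ge\sqrt{\mu_2}$. By uniform continuity, half this bound persists on a subinterval of fixed length. Thus $\zeta^\top J^\top v$ has uniformly positive oscillation, which gives (E).

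(b) Here $J^\top\beta=\tau(\cos\chi,\sin\chi)^\top$, and the Pitot condition says that this signal is PE. It follows from (E), since the second moment dominates the covariance.

Conversely, let $\mu_1$ be the level in the Pitot condition. Testing it perpendicular to the heading at time $t$ gives $\langle\sin^2(\chi-\chi(t))\rangle_{[t,t+\delta]}\ge\mu_1$. So $\chi$ sweeps an interval of length $\sqrt{\mu_1}$ in every window. Each function $\cos(\chi-\chi_0)$ then has oscillation at least $1-\cos(\sqrt{\mu_1}/2)$, which gives (E). ∎

**Theorem 3.** *Fix $\varphi\in C^3(\mathbb R^3)$, a class $\mathcal F$ and a rate $\gamma>0$. There is $k^\star>0$ such that, for each $k\in(0,k^\star]$, there are $c,\varepsilon>0$ with the following property. On every flight in $\mathcal F$, the observer (6)–(8) is defined for all $t\ge0$, and*

$$|\tilde x(t)|\le c\,e^{-\gamma t}|\tilde x(0)|+c\sup_{[0,t]}|n| \tag{12}$$

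*holds in each of these cases:*

*(i) $\varphi$ is spherical, and $\hat x(0)$ and $n$ are arbitrary;*

*(ii) $\varphi$ is arbitrary, and $|\tilde x(0)|+\sup|n|\le\varepsilon$.*

**Proof.** Take $k\le1$. The constants in Steps 2 and 3 depend only on $\varphi$, $\mathcal F$ and $\gamma$, and in particular not on $k$.

*Step 1: the coarse tilt.* Put $d_c=R(z_c-z)$ and $w_c=R(V_c-V)$. Then

$$\dot w_c=gd_c-2k(w_c+v),\qquad \dot d_c=-\frac{k^2}{g}(w_c+v),\qquad w_c(0)=-v(0).$$

Solving gives

$$d_c(t)=(1+kt)e^{-kt}d_c(0)+\frac{k^2}{g}\Big(te^{-kt}v(0)-\int_0^t(1-ks)e^{-ks}v(t-s)\,ds\Big).$$

Since $kte^{-kt}\le1/e$ and $\int_0^\infty|1-s|e^{-s}ds=2/e$, it follows that

$$|z_c(t)-z(t)|\le(1+kt)e^{-kt}\min\{2,|\tilde x(0)|\}+2k\bar V/g. \tag{13}$$

*Step 2: bounds that need no excitation.* Let $\Phi$ be the transition matrix of $A(t)$ along a solution. The change of variables $\operatorname{diag}(R,R,1)$ turns $A$ into a uniformly bounded, strictly lower block-triangular matrix with three block rows. Hence $|\Phi(s,t)|\le c_1(1+|t-s|)^2$ for all $s,t\ge0$.

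The matrix $Y=P^{-1}$ satisfies $\dot Y=-4\gamma Y-A^\top Y-YA+C^\top C$, so

$$Y(t)=e^{-4\gamma t}\Phi(0,t)^\top\Phi(0,t)+\int_0^te^{-4\gamma(t-s)}\Phi(s,t)^\top C(s)^\top C(s)\Phi(s,t)\,ds. \tag{14}$$

As $C$ is uniformly bounded, there is $\alpha_2$ with

$$c_1^{-2}e^{-4\gamma t}(1+t)^{-4}I_7\le Y(t)\le\alpha_2I_7. \tag{15}$$

Thus $P$ is bounded on bounded intervals, and the right side of (7) grows at most linearly in $\hat x$. Solutions exist for all time.

*Step 3: a uniform lower bound on $Y$.* Form $A^\circ$ from $A$ by replacing $z_c$ with $z$, keeping the signal $V_s$. Form $C^\circ$ from $C$ by replacing $V_s$ with $V$. For a solution $X=(X_z,X_V,X_\eta)$ of $\dot X=A^\circ X$, put

$$d=RX_z,\qquad w=RX_V,\qquad q=X_\eta-\frac\kappa g\,v^\top w.$$

Using $\dot v=Ra+ge_3$, we obtain exactly (10), with

$$f=(1+\kappa)RV_s-\kappa v,\qquad \tilde y=C^\circ X.$$

This $f$ is bounded whatever the estimate does. Lemma 1 therefore gives $T,m>0$ such that, for $t\ge T$,

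$$\int_{t-T}^t\Phi^\circ(s,t)^\top C^\circ(s)^\top C^\circ(s)\Phi^\circ(s,t)\,ds\ge2mI_7 .$$

The transition matrix $\Phi^\circ$ obeys the same type of bound as $\Phi$, and

$$\Phi(s,t)-\Phi^\circ(s,t)=\int_t^s\Phi(s,s')(A-A^\circ)(s')\Phi^\circ(s',t)\,ds'.$$

Hence there is $\varepsilon_0>0$ such that the corresponding Gramian of $(A,C)$ is at least $mI_7$ whenever

$$|z_c-z|\le\varepsilon_0\quad\text{and}\quad|\nabla\psi(V_s)-\nabla\psi(V)|\le\varepsilon_0 \tag{16}$$

hold on $[t-T,t]$. Use (14) for $t\ge T$ and (15) for $t<T$. This gives $\alpha_1>0$ such that $Y(t)\ge\alpha_1I_7$ whenever (16) holds on $[\max(0,t-T),t]$.

Decrease $\varepsilon_0$ so that $2\alpha_2|1+\kappa|\varepsilon_0\le\gamma\alpha_1$, and set $k^\star=\min\{1,g\varepsilon_0/(4\bar V)\}$.

*Step 4: convergence.* Let $L=\tilde x^\top Y\tilde x$. By (9),

$$\begin{aligned}\dot L&=-4\gamma L-(C\tilde x)^2-2(C\tilde x)(\rho_2+n)+2\rho_1\tilde x^\top Ye_7\\ &\le-4\gamma L+2\alpha_2|1+\kappa|\,|z-z_c|\,|\tilde x|^2+(\rho_2+n)^2.\end{aligned} \tag{17}$$

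In case (i), $\rho_2=0$ and $\nabla\psi$ is constant. By (13), condition (16) holds after a time $t_0$ that depends only on $k$ and $\varepsilon_0$. For $t\ge t_0+T$, (17) gives $\dot L\le-3\gamma L+n^2$. On $[0,t_0+T]$, (15) and (17) give $\dot L\le c_2L+n^2$, with $c_2$ independent of the flight and of $\hat x(0)$. Together with the bounds on $Y$, these prove (12).

In case (ii), take $\varepsilon\le\varepsilon_0/2$, so that $|z_c-z|\le\varepsilon_0$ at all times. Let $\bar H$ bound $|\nabla^2\psi|$ on the ball of radius $\bar V$, so that $|\rho_2|\le\bar H|\tilde x|^2/2$. Choose $\varepsilon_1>0$ with $\bar H\varepsilon_1\le\varepsilon_0$ and $\bar H^2\varepsilon_1^2\le2\gamma\alpha_1$.

As long as $|\tilde x|\le\varepsilon_1$, condition (16) holds and $\dot L\le-2\gamma L+2n^2$. This yields (12) on that time interval. For small $\varepsilon$, the bound keeps $|\tilde x|$ strictly below $\varepsilon_1$, so it holds for all time. ∎

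## 6. Lower Bounds

We first show that the restriction to spherical characteristics in Theorem 3(i) cannot be removed by any design. On $\mathbb R^3\times\mathbb S^2$, define

$$F(V,\xi)=\xi^\top\nabla\varphi(V),\qquad G(V,\xi)=\xi^\top\nabla^2\varphi(V)\,\xi .$$

**Lemma 4.** *If $\varphi\in C^3(\mathbb R^3)$ is not spherical, there is a point $(V_0,\xi_0)$ at which the differentials $\mathrm dF$ and $\mathrm dG$ are linearly independent and $\xi_0\times\nabla\varphi(V_0)\ne0$.*

**Proof.** See Appendix B. ∎

An *estimator* is any rule, causal or not, that computes $\hat V$ from the measured signals.

**Theorem 5.** *Let $\varphi\in C^3(\mathbb R^3)$ be non-spherical. There are $r>0$ and two flights in a common class, with identical $R$, $\omega$, $a$ and noise-free $y$, whose air velocities differ by $r$ in norm at all times. Every estimator has $\limsup_{t\to\infty}|\hat V-V|\ge r/2$ on one of them.*

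*Consequently, for $\varphi\in C^3(\mathbb R^3)$ and noise-free data, every class admits an estimator converging on all its flights if and only if $\varphi$ is spherical.*

**Proof.** For $r>0$, define

$$D_r(V,\xi)=\frac{\varphi(V+r\xi)-\varphi(V)}{r},\qquad F_r(V,\xi)=F(V+r\xi,\xi).$$

Taylor's formula gives

$$D_r=F+r\!\int_0^1(1-s)\,G(V+sr\xi,\xi)\,ds,\qquad F_r=F+r\!\int_0^1G(V+sr\xi,\xi)\,ds .$$

Since $G$ is $C^1$, at the point of Lemma 4 we have

$$\mathrm dD_r=\mathrm dF+\tfrac r2\,\mathrm dG+o(r),\qquad \mathrm dF_r=\mathrm dF+r\,\mathrm dG+o(r).$$

Fix $r$ so small that $\mathrm dD_r\wedge\mathrm dF\ne0$, $\mathrm dD_r\wedge\mathrm dF_r\ne0$ and $\xi_0\times\nabla\varphi(V_0+r\xi_0)\ne0$.

The level set of $D_r$ through $(V_0,\xi_0)$ is locally a $C^3$ hypersurface. It has a tangent vector on which neither $\mathrm dF$ nor $\mathrm dF_r$ vanishes. It therefore contains a short $C^2$ curve $(V_*(s),\xi_*(s))$, $|s|\le1$, passing through $(V_0,\xi_0)$ at $s=0$, along which both $F$ and $F_r$ are nonconstant. Choose a $C^2$ family of rotations with $R_*(s)\xi_*(s)=e_1$.

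Take smooth functions $s(t)\in[-1,1]$ and $\theta(t)$ with a common period. During one part of the period, $s$ sweeps $[-1,1]$. During another, $s=0$ and $\theta$ sweeps $[0,2\pi]$. Set

$$R=\exp(\theta e_1^\times)R_*(s),\qquad V=V_*(s),$$

and define $\omega$, $a$ and $h$ by (2). Note that $R^\top e_1=\xi_*(s)$. The second flight has the same attitude, and

$$V^\sharp=V+rR^\top e_1,\qquad h^\sharp=h-rD_r(V_0,\xi_0).$$

Its inertial air velocity is $v+re_1$, so it solves (2) with the same $\omega$ and $a$. Since $D_r$ is constant on the curve, $h^\sharp+\varphi(V^\sharp)=h+\varphi(V)$.

It remains to check (E). Suppose $\zeta_1\beta_1+\zeta_2\beta_2$ is constant in time. While $\theta$ sweeps, $\beta$ rotates about $e_1$ and is not parallel to it, which forces $\zeta_2=0$. While $s$ sweeps, $\beta_1=F$ varies, which forces $\zeta_1=0$. By (1), the covariance over a period is positive definite. The same argument, with $F_r$ in place of $F$, applies to the second flight. Periodicity puts both flights in one class.

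An estimator returns the same $\hat V$ on both flights, so the bound $r/2$ follows from the triangle inequality. Theorem 3(i) gives the converse in the last statement. ∎

These flights are kinematic and need not be feasible for a given airframe. Section 7 gives a gentle forward-flight example for the axial probe.

We next quantify what a separate barometer adds. Fix a reference flight with $(R,V)$ periodic. Let $\bar\beta$ and $\Sigma$ be the mean and covariance of $J^\top\beta$ over one period. Compare two sensor suites, each with an exact IMU and a magnetometer reading $m_{\mathcal B}+n_m$:

- **Suite 1** measures $h+\varphi(V)+n$.
- **Suite 2** measures $\varphi(V)+n$ and $h+n_b$ separately. For $\varphi=b^\top V$, this is the one-probe suite of [TBH].

Fix any weights $Q_b,Q_m>0$. On $I=[0,T]$, the noise is subject to

$$\|n\|_I^2+Q_b\|n_b\|_I^2+Q_m\|n_m\|_I^2\le\sigma^2,$$

with $n_b$ absent in Suite 1. The candidate flights have the reference IMU signals and initial states

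$$\big(\exp(\lambda^\times)R(0),\ V(0)+\tilde V_0,\ h(0)+\tilde h_0\big),\qquad \vartheta=(\lambda,\tilde V_0,\tilde h_0),\quad|\vartheta|\le\sigma^{2/3}.$$

Let $E_i(T,\sigma)$ be the infimum, over all estimators using Suite $i$ on $I$, of the worst-case air-velocity error at time $T$. Enlarging the set of candidates can only increase this error.

**Theorem 6.** *If $\Sigma>0$, the limits $\Lambda_i=\lim_{T\to\infty}\lim_{\sigma\to0}E_i(T,\sigma)/\sigma$ exist, and*

$$\Lambda_1=\frac{2}{\sqrt{\lambda_{\min}(\Sigma)}},\qquad \Lambda_2=\frac{2}{\sqrt{\lambda_{\min}(\Sigma+\bar\beta\bar\beta^\top)}}. \tag{18}$$

**Proof.** *Step 1: small noise.* To first order in $\vartheta$, the perturbation obeys (10) with $f=v$ and $d=e_3\times\lambda$. The squared weighted norms of the first-order output changes are

$$N_1(\vartheta)=\|q+\beta^\top w\|_I^2+Q_m|m_{\mathcal I}\times\lambda|^2,$$

$$N_2(\vartheta)=\|\beta^\top w\|_I^2+Q_b\|q\|_I^2+Q_m|m_{\mathcal I}\times\lambda|^2 .$$

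Step 2 shows that these quadratic forms are positive definite for large $T$. For such $T$, we claim that

$$\lim_{\sigma\to0}E_i(T,\sigma)/\sigma=\Lambda_i(T):=\max\{|w(T)|:N_i(\vartheta)\le1\}. \tag{19}$$

On the candidate set, all linearization remainders are $O(\sigma^{4/3})$. Linear least squares projects the noise and remainder orthogonally onto the range of the linearized output map. Its parameter error therefore has $N_i^{1/2}\le\sigma+O(\sigma^{4/3})$, which proves the upper bound.

For the lower bound, let $\vartheta^*$ attain the maximum in (19), and fix $\alpha\in(0,1)$. For small $\sigma$, both candidates $\pm\alpha\sigma\vartheta^*$ produce the noise-free reference data under admissible noise. Their final air velocities differ by $2\alpha\sigma\Lambda_i(T)+O(\sigma^2)$, and every estimator errs by at least half of this on one of them. Letting $\alpha\to1$ proves (19).

*Step 2: long windows.* Let $\bar v$ be the mean of $v$ over a period. The solutions of (10) with horizontal $d$ correspond linearly and bijectively to pairs of affine functions $\ell:[0,1]\to\mathbb R$ and $\zeta:[0,1]\to\mathbb R^2$, through

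$$d=\frac{J\zeta'}{gT},\qquad w(t)=J\zeta(t/T)+\Big(\frac{\ell'}{T}-\bar v^\top d\Big)e_3,\qquad q(0)=\ell(0).$$

Let $\varrho$ be the size of $(\ell,\zeta)$ in any fixed norm. Since $v-\bar v$ has a bounded primitive, uniformly on $I$ we have

$$w(t)=J\zeta(t/T)+O(\varrho/T),\qquad q(t)=\ell(t/T)+O(\varrho/T).$$

Also $\lambda=d\times e_3+\lambda_3e_3$. The yaw component $\lambda_3$ enters only the magnetic term. That term is strictly convex in $\lambda_3$, with minimum $O(\varrho^2/T^2)$.

Integration by parts replaces each periodic coefficient in $N_i$ by its mean, with error $O(\varrho^2/T)$. After minimizing over $\lambda_3$, the forms $N_1$ and $N_2$ therefore converge to

$$\int_0^1\big[(\ell+\bar\beta^\top\zeta)^2+\zeta^\top\Sigma\zeta\big]ds\qquad\text{and}\qquad\int_0^1\big[Q_b\ell^2+\zeta^\top(\Sigma+\bar\beta\bar\beta^\top)\zeta\big]ds .$$

Both limits are positive definite on a fixed six-dimensional space. Hence $N_i$ is positive definite for large $T$, and $\Lambda_i(T)$ converges to the maximum of $|\zeta(1)|$ on the unit ball of the limit form.

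The optimal $\ell$ is $-\bar\beta^\top\zeta$ in the first case and $0$ in the second. Finally, for any $M>0$,

$$\int_0^1\zeta^\top M\zeta\,ds=\tfrac14\big|M^{1/2}\zeta(1)\big|^2+\tfrac13\big|M^{1/2}\big(\zeta(0)+\tfrac12\zeta(1)\big)\big|^2 .$$

The maximum of $|\zeta(1)|$ when this integral is at most one is $2/\sqrt{\lambda_{\min}(M)}$, which gives (18). ∎

In this limit, the barometer contributes exactly the rank-one term $\bar\beta\bar\beta^\top$, whatever its fixed precision $Q_b$.

## 7. Examples

**The trajectory simulated in [TBH].** Its horizontal velocity $(-1.5\sin1.5t,\ 3\cos3t)$ has covariance $\operatorname{diag}(9/8,\,9/2)$ over the period $4\pi/3$. For $\varphi=|V|^2/2g$, condition (E) holds with $\mu=9/(8g^2)$. By Theorem 3, total pressure with the IMU and magnetometer recovers the full state from every initial estimate.

**Steady turns.** Let $R=\exp(\Omega te_3^\times)R_0$ with $\Omega\ne0$, and let $V$ be constant. For any $\varphi$ with $J^\top\beta\neq0$, this vector rotates uniformly. Hence $\bar\beta=0$ and

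$$\Lambda_1=\Lambda_2=2\sqrt2\,/\,|J^\top\beta| .$$

A separate barometer gives no asymptotic improvement.

**Small weaves.** Let $\varphi=|V|^2/2g$, $V=Ue_1$ with constant $U>0$, and $R=\exp(\chi e_3^\times)$ with $\chi=\epsilon\sin\Omega t$. Then $J^\top\beta=(U/g)(\cos\chi,\sin\chi)^\top$, and both matrices in (18) are diagonal by symmetry. As $\epsilon\to0$, the variances of $\cos\chi$ and $\sin\chi$ are asymptotic to $\epsilon^4/32$ and $\epsilon^2/2$. Thus

$$\Lambda_1\sim\frac{8\sqrt2\,g}{U\epsilon^2},\qquad \Lambda_2\sim\frac{2\sqrt2\,g}{U\epsilon}.$$

Removing the barometer costs a factor asymptotic to $4/\epsilon$. No other excited periodic heading profile improves the order at constant speed. Indeed, $|\chi|\le\epsilon$ bounds the variance of $\cos\chi$ by $\epsilon^4/16$, so $\Lambda_1\ge8g/(U\epsilon^2)$.

**A false solution for the axial probe.** Let $\varphi=(e_1^\top V)^2/2g$. In SI units, take $R=\exp(\chi e_3^\times)$, $\chi=\frac\pi6\sin(t/4)$, $h=0$ and

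$$V=\Big(\frac{45}{2\cos\chi}-\frac52\cos\chi\Big)e_1 .$$

This is level flight without sideslip, at between 20 and 24 m/s. Put $V^\sharp=V+5R^\top e_1$ and $h^\sharp=-225/(2g)$. Then $(V_1^\sharp)^2-V_1^2=225$, so the two flights give identical data.

Both satisfy (E). The component $g\beta_1=\frac{45}2\mp\frac52\cos^2\chi$ is even and nonconstant in $\chi$, while $\beta_2$ is odd and nonzero. The observer converges locally on each flight, yet every estimator has $\limsup|\hat V-V|\ge2.5$ m/s on one of them.

## 8. Conclusion

With an exact IMU, constant horizontal wind, and bounded airspeed and specific acceleration, one calibrated pressure reading makes tilt, air velocity and altitude uniformly observable exactly under (E). Among $C^3$ characteristics, global estimation on every excited class is possible exactly for the spherical ones, which include direction-insensitive total pressure. On excited periodic flights, (18) gives the asymptotic price of removing the barometer. IMU errors, varying wind and calibration errors are not covered, and the admissible gain $k^\star$ has not been optimized.

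## Appendix A. Proof of Lemma 1

*Necessity.* Suppose (10) is UO with constants $\delta,\mu$. For $I=[t,t+\delta]$ and $\zeta\in\mathbb R^2$, take the constant solution

$$d=0,\qquad w=J\zeta,\qquad q=-\langle\beta^\top J\zeta\rangle_I .$$

Then $\zeta^\top\operatorname{Cov}_I(J^\top\beta)\zeta=\|\tilde y\|_I^2\ge\mu|\zeta|^2$, which is (E).

*Sufficiency.* For $f=0$, uniform observability also follows from Berkane (2026, Theorem 11). The direct argument below is uniform over all bounded $f$.

Let $I$ have length $T\ge\delta$, to be chosen. Put $\rho=\|\tilde y\|_I$ and $W=\max_I|w|$. The constants $c_1,c_2$ below depend only on $B,\delta,g$. Since $w$ is affine in time,

$$|d|\le 2W/(gT). \tag{A.1}$$

Let $p$ be the polynomial of degree at most two with $\dot p=w_3$ that equals $q$ at the left endpoint of $I$. Then

$$\max_I|q-p|\le BT|d|\le2BW/g, \tag{A.2}$$

and so $\|p\|_I\le\rho+(B+2B/g)W$. Rescale $I$ to $[0,1]$ and use the equivalence of norms on polynomials of degree at most two. This gives

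$$\max_I|p|+T\max_I|w_3|\le c_1(\rho+W). \tag{A.3}$$

Choose $t_*\in I$ with $|w(t_*)|=W$, and an interval $I'\subset I$ of length $\delta$ containing $t_*$. Put $\zeta=J^\top w(t_*)$. On $I'$,

$$|q-q(t_*)|\le\delta\big(\max_I|w_3|+B|d|\big),\qquad |w-J\zeta|\le g\delta|d|+\max_I|w_3| .$$

By (A.1) and (A.3), it follows that

$$|\tilde y-q(t_*)-\beta^\top J\zeta|\le c_2(\rho+W)/T\qquad\text{on }I'.$$

Now use (1), (E) and $\|\tilde y\|_{I'}\le\sqrt{T/\delta}\,\rho$ to obtain

$$\sqrt\mu\,|\zeta|\le\sqrt{T/\delta}\,\rho+c_2(\rho+W)/T .$$

Since $W\le|\zeta|+\max_I|w_3|$,

$$W\le\sqrt{\frac{T}{\delta\mu}}\;\rho+\frac{c_1+c_2/\sqrt\mu}{T}\,(\rho+W).$$

Fix $T=\max\{\delta,\,2(c_1+c_2/\sqrt\mu)\}$. Then $W\le\big(1+2\sqrt{T/(\delta\mu)}\big)\rho$, and (A.1)–(A.3) bound $|d|$ and $\max_I|q|$ by multiples of $\rho$. This proves (11), and hence uniform observability. ∎

## Appendix B. Proof of Lemma 4

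Write $p=\nabla\varphi$ and $H=\nabla^2\varphi$. The set where $\mathrm dF$ and $\mathrm dG$ are independent is open. If it is nonempty, it contains a point with $p\ne0$, since otherwise $F$ and $\mathrm dF$ would vanish on it. Perturbing $\xi$ then gives $\xi\times p\ne0$.

It therefore suffices to show that $\varphi$ is spherical when $\mathrm dF$ and $\mathrm dG$ are dependent everywhere. Assume this, and assume that $\varphi$ is nonconstant. Let $\mathcal U$ be a connected component of the open set $\{p\neq0\}$.

*The form of the Hessian.* Let $V\in\mathcal U$ and $\xi\times p\ne0$. The derivative of $F$ along the sphere is nonzero, so $\mathrm dG$ is a multiple of $\mathrm dF$. Hence $G(V,\cdot)$ is constant on every circle $\{\xi\in\mathbb S^2:\xi^\top p=\text{const}\}$. The quadratic form $H(V)$ is thus invariant under rotations about $p$, so

$$H=\lambda I_3+\nu\,pp^\top$$

for scalar functions $\lambda,\nu$ on $\mathcal U$. They are $C^1$, as they can be solved for from $\operatorname{tr}H$ and $p^\top Hp$.

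*The coefficients are constant.* We have $G=\lambda+\nu F^2$, so $\mathrm d\lambda+F^2\,\mathrm d\nu$ is a multiple of $\mathrm dF$. It has no component along the sphere, whereas $\mathrm dF$ has one, so it is zero. At fixed $V$, the value $F^2$ ranges over $[0,|p|^2)$. Hence $\mathrm d\lambda=\mathrm d\nu=0$ on $\mathcal U$.

*The coefficient $\nu$ vanishes.* The derivative of $H$ in a direction $\zeta$ is

$$DH[\zeta]=\nu\,(H\zeta\,p^\top+p\,\zeta^\top H).$$

For a unit vector $\zeta\perp p$, symmetry of third derivatives gives

$$\lambda\nu|p|^2=\zeta^\top DH[\zeta]\,p=\zeta^\top DH[p]\,\zeta=0 .$$

Suppose $\nu\ne0$, so that $\lambda=0$. Take $V_0\in\mathcal U$ and $\zeta=\operatorname{sign}(\nu)\,p(V_0)$, and put $\theta(s)=\nu\,\zeta^\top p(V_0+s\zeta)$. Then $\theta(0)>0$, and $\theta'=\theta^2$ as long as the ray stays in $\mathcal U$. Since $\theta$ increases, the ray never reaches a zero of $p$, and so never leaves $\mathcal U$. Thus $\theta$ blows up at a finite $s$, contradicting the continuity of $p$ on $\mathbb R^3$.

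*Conclusion.* We have $\nu=0$, so $p=\lambda V+c$ on $\mathcal U$ for a constant vector $c$. Every boundary point of $\mathcal U$ is a zero of this nonzero affine map, so there is at most one. Since $\mathbb R^3$ minus a point is connected, $\mathcal U$ is dense. By continuity, $p=\lambda V+c$ everywhere, and $\varphi$ is spherical. ∎

## References

Batista, P., Silvestre, C., and Oliveira, P. (2011). Single range aided navigation and source localization: Observability and filter design. *Systems & Control Letters*, 60(8), 665–673.

Berkane, S. (2026). Uniform observability criteria for linear time-varying systems. arXiv:2610.34581.

Besançon, G. (2007). An overview on observer tools for nonlinear systems. In *Nonlinear Observers and Applications*, 1–33. Springer.

de Oliveira, T.L., van Goor, P., Hamel, T., Mahony, R., and Samson, C. (2024). Pitot tube measure-aided air velocity and attitude estimation in GNSS denied environment. *European Journal of Control*, 80, 101070.

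Gracey, W. (1980). *Measurement of Aircraft Speed and Altitude*. NASA Reference Publication 1046.

Hamel, T. and Samson, C. (2017). Position estimation from direction or range measurements. *Automatica*, 82, 137–144.

Johansen, T.A. and Fossen, T.I. (2017). The eXogenous Kalman filter (XKF). *International Journal of Control*, 90(2), 161–167.

Karlgaard, C.D., Kutty, P., and Schoenenberger, M. (2017). Coupled inertial navigation and flush air data sensing algorithm for atmosphere estimation. *Journal of Spacecraft and Rockets*. doi:10.2514/1.A33331.

Laidig, D. and Seel, T. (2023). VQF: Highly accurate IMU orientation estimation with bias estimation and magnetic disturbance rejection. *Information Fusion*, 91, 187–204.

Micchelli, C.A. and Rivlin, T.J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum.

Sun, K., Regan, C.D., and Gebre-Egziabher, D. (2019). Observability and performance analysis of a model-free synthetic air data estimator. *Journal of Aircraft*. doi:10.2514/1.C035290.

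[TBH] Tchonkeu, M.N., Berkane, S., and Hamel, T. (2025). A nonlinear observer for air-velocity and attitude estimation using Pitot and barometric measurements. arXiv:2512.06133.

Tchonkeu, M.N., Berkane, S., and Hamel, T. (2026a). Pitot-aided attitude and air velocity estimation with almost global asymptotic stability guarantees. arXiv:2602.08273.

Tchonkeu, M.N., Berkane, S., and Hamel, T. (2026b). Attitude estimation using inertial and barometric measurements. arXiv:2607.13254.
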